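# How much of its input must a fundamental domain projection read?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fundamental domain projection assigns to a data point the permutation which puts it in standard position. We ask how many entries must be read to find this permutation without error, on average over independent uniform real entries. The domain may be chosen freely and need not be connected. For a transitive group, the combinatorial projection of Aslan, Platt and Sheard has to read every entry.

For $n\times n$ matrices under row and column permutations, we construct a projection which reads $O(n^{8/5}\log^3 n)$ entries. We also prove that, for large $n$, every projection reads at least $n^{6/5}/\log^2 n$ entries, which is polynomially more than the length of its output. For cyclic and dihedral groups, and for products of transitive groups of a fixed degree acting on tensors, the answer is the square root of the number of entries, up to logarithmic factors.

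## 1 Introduction

Suppose we wish to learn a function on $\mathbb R^N$ which is unchanged when a group $G\le S_N$ permutes the coordinates. Aslan, Platt and Sheard [2] propose replacing each input $x$ by $\pi(x)=\phi(x)\cdot x$, where $\phi\colon\mathbb R^N\to G$ satisfies
$$\phi(g\cdot x)=\phi(x)g^{-1}\qquad(g\in G)\tag{1}$$
for generic $x$. Any model applied to $\pi(x)$ is then invariant. Their main application is to matrices whose rows and columns may be permuted.

Once $\phi(x)$ is known, each entry of $\pi(x)$ is a single look-up in $x$. We therefore study the cost of finding $\phi(x)$, and ask how far a better choice of domain can reduce it.

### 1.1 Previous work

For transitive $G$, the ascending projection $\pi_\uparrow$ of [2] starts by locating the smallest entry, which requires all $N$ entries. The canonical labelling of random graphs by Babai and Kučera [3] also takes time linear in the input. Complexity-theoretic barriers for arbitrary choices of orbit representatives appear in [1].

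The closest work is by Benjamini, Schramm and Wilson [4]. Using coalescing paths on a butterfly network, they build a balanced Boolean function with a transitive symmetry group which can be evaluated without error from $O(\sqrt{N\log N})$ bits on average. They prove an $\Omega(\sqrt N)$ lower bound, and use percolation to obtain monotone examples. Sections 3.1 and 3.2 below are direct adaptations of their arguments. Their group is chosen to suit the function, whereas ours is prescribed. In particular, row and column permutations preserve nothing like the time slices of their network. For cyclic shifts, sublinear synchronisation with a small probability of error is studied in [5].

There are superlinear lower bounds for the randomised query complexity of monotone graph properties, including those of Yao [15], Hajnal [7] and, recently, the $\Omega(n^{3/2})$ bound of Sun [13]. They do not apply here, since our entries are real and $\phi$ has no monotonicity. We borrow the use of graph packing from [7, 15].

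### 1.2 Our contribution

The table gives our bounds on the average number of entries read, omitting logarithmic factors.

| Group | $\pi_\uparrow$ | Our projection | Every projection |
|---|---|---|---|
| $S_n\times S_n$ on matrices | $n^2$ | $n^{8/5}$ | $\ge n^{6/5}$ |
| Product of $r$ transitive groups of degree $n$ on tensors, $N=n^r$ | $N$ | $n\sqrt N$ | $\ge\sqrt N$ |
| $\mathbb Z_N$ and $D_N$ | $N$ | $\sqrt N$ | $\ge\sqrt N$ |

The first row is the main result. Its two bounds do not match, but they place the optimal exponent strictly between 1 and 2. Our projections are deterministic and satisfy (1) at *every* point with distinct entries. Only their cost is averaged.

Section 2 states the results and sets up the tools. Section 3 treats each family of groups. Appendix A contains a percolation estimate, and Appendix B proves the lower bound for matrices.

## 2 Mathematical approach

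Throughout, $G$ acts transitively on a set $I$ of $N\ge2$ indices, and on $\mathbb R^I$ by $(g\cdot x)_{g(i)}=x_i$. Logarithms are natural, implied constants are absolute, and $[n]=\{1,\dots,n\}$.

### 2.1 Projections and their cost

**Definition 2.1.** A *projection algorithm* reads entries of $x$ one at a time and outputs $\phi(x)\in G$, where (1) holds for almost every $x$. Its decisions may be any measurable functions of the values read so far. Its *cost* is the expected number of entries read when $x$ is uniform on $[0,1]^I$. Let $Q(G)$ be the infimum of these costs.

Random choices cannot lower the cost of computing a given $\phi$ without error, because we can fix the best outcome of those choices.

**Theorem 2.2.** *Let $S_n\times S_n$ permute the rows and columns of $n\times n$ matrices. For all sufficiently large $n$,*
$$\frac{n^{6/5}}{\log^2 n}\;\le\; Q(S_n\times S_n)\;\le\; O\!\left(n^{8/5}\log^3 n\right).$$

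**Theorem 2.3.**

1. *Every transitive group has $Q(G)\ge\sqrt{N-1}$.*
2. *The cyclic and dihedral groups on $N\ge3$ points have $Q(G)=O(\sqrt{N\log N})$.*
3. *Let $n,r\ge2$, and let $H_1,\dots,H_r\le S_n$ be transitive. For $G=H_1\times\dots\times H_r$ acting on $I=[n]^r$, we have $Q(G)=O(n\sqrt N\log^3N)$.*

In each of our constructions, $\phi$ is locally constant away from an invariant, locally finite union of hyperplanes. Take the regions on which $\phi=1$, and let $\mathcal F$ be the interior of the closure of their union. By (1), the translates of $\mathcal F$ are disjoint and their closures cover $\mathbb R^I$. So $\mathcal F$ meets all the conditions for a fundamental domain in [2], except that we do not claim it is connected. Connectedness is not needed for invariance, and our lower bounds hold with or without it.

### 2.2 Choosing a pivot

Fix $b_1\in I$. The *pivot* of $x$ is the index $\lambda(x)=\phi(x)^{-1}(b_1)$. Equation (1) gives
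$$\lambda(g\cdot x)=g(\lambda(x)).\tag{2}$$

Conversely, suppose $\lambda$ satisfies (2) at all points with distinct entries. Let $G_1$ be the stabiliser of $b_1$, and let $\phi_1$ be the map $\phi_\uparrow$ of [2] for $G_1$. Choose $t_x\in G$ sending $\lambda(x)$ to $b_1$, and put
$$\phi(x)=\phi_1(t_x\cdot x)\,t_x.$$
We have $t_{g\cdot x}\,g=kt_x$ for some $k\in G_1$, so (1) for $\phi$ follows from (1) for $\phi_1$.

With the bases in Appendix B of [2], the map $\phi_1$ reads no entries for $\mathbb Z_N$ and two for $D_N$. For tensors it reads only the $r$ fibres through the pivot. These costs are within our bounds, so it is enough to construct $\lambda$. We use an argument familiar from quorum systems [9].

**Lemma 2.4.** *Let $G$ act on a finite set $S$. Suppose that $\tau(x,s)\in I\cup\{\mathrm{fail}\}$ is defined for all $s\in S$ and all $x$ with distinct entries, and that*

- *$\tau(g\cdot x,gs)=g(\tau(x,s))$, where $G$ fixes $\mathrm{fail}$;*
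- *for each $x$, all values of $\tau(x,\cdot)$ other than $\mathrm{fail}$ are equal.*

*Fix $s_0\in S$. Then a map satisfying (2) can be computed by running the test $\tau(x,s_0)$, and reading all of $x$ only if it fails.*

*Proof.* Let $\lambda(x)$ be the common value of the successful tests. If there are none, let it be the index of the smallest entry. ∎

### 2.3 Labelling the entries

Given finitely many distributions on finite sets, cut $[0,1)$ into intervals whose lengths are the probabilities of their product distribution. The interval containing the fractional part of $x_i$ then gives that entry one *label* from each distribution. For uniform $x$, all labels of all entries are independent.

One label is a *priority*, uniform on $[N^4]$. We order the entries by priority, breaking ties by value. A tie has probability at most $N^{-2}$, so ties contribute at most $1/N$ to the cost. In all cost estimates we condition on the priorities and assume they are distinct.

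### 2.4 Merging maps

Let $\Omega$ be an ordered set of size $M\le N$. For $\psi\colon\Omega\to\Omega$, let $\psi^*(a)$ be the first element, in the given order, of the cycle reached by iterating $\psi$ from $a$. Put $L=\lceil100\log N\rceil$. For independent uniformly random maps $\psi_1,\dots,\psi_L$, we call
$$T=\psi_L^*\circ\dots\circ\psi_1^*$$
a *merging map*. The following estimates are standard in the analysis of Pollard's rho method [11, 8].

**Lemma 2.5.** *Computing $T$ at $k$ given points takes at most $L\sqrt{2kM}$ evaluations of the maps $\psi_i$ on average. The probability that $T$ is not constant is at most $MN^{-5}$.*

*Proof.* Consider one map $\psi$. Take the starting points in turn, and follow each until reaching a point where $\psi$ has already been evaluated. The $t$th evaluation ends the current path with conditional probability $t/M$. At most $k$ paths end, so the number $\nu$ of evaluations satisfies
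$$\mathbb E\,\frac{\nu^2}{2M}\le\mathbb E\sum_{t\le\nu}\frac tM\le k.$$
This proves the first claim.

Now fix two points and put $s=\lfloor\sqrt M\rfloor$. With probability at least $1-\sum_{t<s}t/M\ge1/2$, the first path visits at least $s$ points. Suppose that it does, and that it misses the second starting point. At each of its first $s$ steps, the second path joins the first with probability at least $s/M$, and closes on itself with probability at most $s/M$. So the two points reach the same cycle with probability at least
$$\tfrac14\left(1-(1-s/M)^s\right)\ge\tfrac14(1-e^{-1/4})>\tfrac1{20}.$$
They remain distinct after $L$ rounds with probability at most $e^{-L/20}\le N^{-5}$. Compare each point with one fixed point and take a union bound. ∎

We now realise merging maps equivariantly on $I=[n]^r$. A *row* is a fibre $\{a\}\times[n]$, which we identify with $a\in[n]^{r-1}$. Its *head* is its first entry in the order of Section 2.3, and rows are ordered by their heads. A *$j$-slice* is a set of $n^j$ rows obtained by fixing $a_{j+1},\dots,a_{r-1}$.

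Give each entry a *pointer* label, uniform on $[n]^j$. Suppose the head of row $a$ has pointer $(t_1,\dots,t_j)$. For each $i\le j$, read the fibre through this head in direction $i$. Let $a_i'$ be the $i$th coordinate of the $t_i$th entry of that fibre, again in the order of Section 2.3. Define
$$\psi(a)=(a_1',\dots,a_j',a_{j+1},\dots,a_{r-1}).$$

This rule commutes with the action of $S_n^r$, and one evaluation reads at most $rn$ entries. Given the priorities, the possible pointers correspond bijectively to the rows of the slice. Hence $\psi$ is a uniformly random map on each $j$-slice. Using $L$ new pointer labels for each $j$, we obtain independent maps $T_1,\dots,T_{r-1}$, where $T_j$ is a merging map on every $j$-slice.

### 2.5 Comparison with the ascending projection

The upper bounds also hold for small Gaussian perturbations of an arbitrary input. Fix $\eta>0$, and take the labels from the fractional part of $x_i/\eta$. Add independent Gaussian noise of standard deviation at least $\eta\log N$ to any fixed point. By Poisson summation, each fractional part has density at most
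$$1+2\sum_{k\ge1}e^{-2\pi^2k^2\log^2N}\le1+1/N.$$
The joint density is therefore at most $e$. Our bounds on the number of entries read depend only on the labels, so they grow by at most this factor. We claim no saving for unperturbed integer data, such as the CICY matrices in [2].

Reading fewer entries necessarily makes a projection less stable. Let $\iota$ be the probability that resampling a given entry changes the pivot; by symmetry it is the same for all entries. The inequality of O'Donnell, Saks, Schramm and Servedio [10] says that an algorithm of cost $q$ has
$$1-1/N\le q\,\iota.$$
To see this, start with an independent input $y$, overwrite the entries read on $x$ by their values in $x$, and undo these changes in reading order. Each step changes the pivot with probability $\iota$, given that the step takes place, while $\lambda(x)\ne\lambda(y)$ with probability $1-1/N$.

For $\pi_\uparrow$ we have $\iota\le2/N$. It is thus optimal up to a factor of four among projections whose pivot meets this bound. Discontinuities can affect generalisation [14], and we make no claim about learning accuracy.

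## 3 Examples and results

### 3.1 A lower bound for transitive groups

*Proof of Theorem 2.3(1).* Let an algorithm have cost $q$. The *type* of a run is the pair $(R,b)$, where $R$ is the set of entries read and $b$ is the pivot. Whether $x$ has this type depends only on $x|_R$.

Take the types $(R,b)$ and $(R',b')$ of two independent inputs, and an independent uniform $g\in G$. By transitivity,
$$\mathbb P(R\cap gR'\ne\emptyset)\le q^2/N,\qquad\mathbb P(b=gb')=1/N.$$
If $q^2+1<N$, we can fix two types of positive probability and an element $g$ for which neither event occurs. The conditions that $x$ has the first type and that $g^{-1}\cdot x$ has the second involve disjoint entries. Both therefore hold on a set of positive measure, and (2) fails on that set. ∎

### 3.2 Cyclic and dihedral groups

*Proof of Theorem 2.3(2).* Put $m=\lceil\sqrt{N/\log N}\rceil$, and give entry $i$ a label $u_i$ uniform on $[m]$. Consider the map $i\mapsto i+u_i\pmod N$. Among the indices on its cycles, let $\lambda(x)$ be the one with the smallest entry. This satisfies (2) for $\mathbb Z_N$.

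Every cycle meets $[m]$. Start with $[m]$ as a set of pending integers. Repeatedly remove its least element $i$, read $x_i$, and insert $i+u_i$. Stop when all pending integers exceed $N$. They are then congruent to elements of $[m]$, so the set of indices read is closed under the map and contains every cycle.

When $k$ integers are pending, those other than $i$ lie in $(i,i+m]$. Their number therefore drops at the next step with probability $(k-1)/m$. The expected number of steps with $k\ge2$ is $O(m\log m)$. With $k=1$, each step advances by at least $m/2$ with probability at least $1/2$, so there are $O(N/m)$ such steps on average. The total is $O(\sqrt{N\log N})$.

For $D_N$, include also the cycles of $i\mapsto i-u_i$. Reflections exchange the two maps. ∎

### 3.3 Products of groups acting on tensors

*Proof of Theorem 2.3(3).* Put $s=r-1$ and $\Phi=T_s\circ\dots\circ T_1$. For a row $a$, let $E(a)$ be the set of rows which agree with $a$ in all even coordinates. Define $O(a)$ in the same way using odd coordinates.

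The test at $a$ computes $\Phi$ on $E(a)\cup O(a)$. If it always obtains the same row, it returns the head of that row, and otherwise it fails. This test is equivariant. Since $E(a)\cap O(a')\ne\emptyset$ for all $a,a'$, successful tests agree, so Lemma 2.4 applies.

By Lemma 2.5, every $T_j$ is constant on every $j$-slice, except with probability at most $sN^{-4}$. In that case the test succeeds.

Consider the cost of applying $T_j$ for one of the lists $E(a)$ and $O(a)$. Condition on the earlier maps, and assume they are constant on their slices. There is then at most one starting point in each $(j-1)$-slice.

- If coordinate $j$ varies within the list, then the list meets $n^{\lfloor(s-j)/2\rfloor}$ of the $j$-slices. Each has at most $n$ starting points.
- Otherwise it meets $n^{\lceil(s-j)/2\rceil}$ of them. Each has one starting point.

In either case Lemma 2.5 bounds the expected number of evaluations by $\sqrt2\,Ln^{(s+1)/2}=L\sqrt{2N}$. There are two lists and $s$ stages, and each evaluation reads at most $rn$ entries. As $r\le\log_2N$, the result follows. ∎

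### 3.4 Matrices

For $r=2$, the preceding test reads the whole matrix. We need different lists, together with a cheap way to certify that one list meets all the others.

Let $n$ be large and put $w=\lfloor n^{1/5}\rfloor$. We use the merging map $T=T_1$ on the rows, and two further labels. An entry is an *edge* with probability $p$, and is independently *marked* with probability $\delta$, where
$$p=\frac{1-1/w}{n},\qquad\delta=\frac{\log^3n}{w^3}.$$

The edges form a bipartite graph $\Gamma$ on the $2n$ *lines*, meaning the rows and columns. A component is *large* if it has at least $w^2$ vertices, and its *root* is its first row. For a column $c$, define:

- $P(c)$, the set of rows whose entry in column $c$ is marked;
- $A(c)$, the set of all rows in large components which meet $P(c)$.

**The test at $c$.** Read column $c$ and every line in every component meeting $P(c)$. Then check that

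1. $A(c)\cap P(c')\ne\emptyset$ for **every** column $c'$;
2. $T$ sends the roots of all large components meeting $P(c)$ to the same row.

If both conditions hold, return the head of that row. Otherwise fail. The first check needs no further reading, because the rows in $A(c)$ are already known in full.

**Lemma 3.1.** *For each $c$, condition 1 fails with probability $O(n^{-2})$.*

We prove this in Appendix A.

*Proof of the upper bound in Theorem 2.2.* The test is equivariant. Suppose it succeeds at both $c$ and $c'$. By condition 1, some large component meets both $P(c)$ and $P(c')$. Both tests return the head of the image of its root under $T$, so they agree. Lemma 2.4 therefore applies. By Lemmas 2.5 and 3.1, failures contribute $O(1)$ to the cost.

Counting paths shows that the component of a given line has expected size at most $\sum_{j\ge0}(np)^j=w$. Marks are independent of edges. The components meeting $P(c)$ thus have expected total size at most
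$$\delta nw=O(n^{3/5}\log^3n).$$
Each large component has at least $w^2$ lines, so the expected number of roots is at most $\delta n/w$. The roots are independent of the pointer labels. By Lemma 2.5 and Jensen's inequality, condition 2 needs on average at most
$$L\sqrt{2n\cdot\delta n/w}=O(n^{3/5}\log^{5/2}n)$$
evaluations. Each line and each evaluation costs at most $2n$ entries. ∎

## 4 Conclusion

Exact invariance under row and column permutations can be achieved while reading, on average, a polynomially small fraction of a random real matrix. It cannot be achieved by reading a number of entries close to the length of the output. For the cyclic, dihedral and fixed-degree product groups considered here, we have found the optimal cost up to logarithmic factors.

The exponent for matrices remains open between $6/5$ and $8/5$. Evaluating $T$ at just one row costs $O(n^{3/2}\log n)$, but satisfies (2) only with high probability. We also do not know whether a polynomial saving is possible using only comparisons between entries.

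## Appendix A: Proof of Lemma 3.1

We explore a part of $\Gamma$ small enough that the exploration is exactly a branching process.

Maintain a set $W$ of used lines, initially empty, and scan the rows in a fixed order. If a row is outside $W$ when its turn comes, inspect its mark in column $c$. If it is marked, add it to $W$ and start a *trial* there. Perform at most $w^2$ trials.

A trial is a breadth-first search. From each vertex it tests the edges to exactly $n'=n-w^4$ unused lines on the opposite side, adding each discovered line to $W$. It stops when the search dies out or when it has found $w^2$ vertices. In the second case it is *successful*. We always have $|W|\le w^4\le n/w$, so enough unused lines are available. No edge is tested twice.

If fewer than $w^2$ trials take place, then at least $n/2$ marks were inspected and fewer than $w^2$ were present. Since $\delta n/2\ge\frac12w^2\log^3n$, Chernoff's bound shows that this has probability $n^{-\omega(1)}$.

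Let $Z$ be the total size of a branching process with offspring law $\mathrm{Bin}(n',p)$. Given the past, each trial succeeds with probability $\mathbb P(Z\ge w^2)$. The total progeny formula [6] states that
$$\mathbb P(Z=t)=\frac1t\,\mathbb P\big(\mathrm{Bin}(tn',p)=t-1\big).$$
We have $1-2/w\le n'p\le1$. For $w^2\le t\le2w^2$, the binomial variable therefore has variance $\Theta(w^2)$ and mean within $O(w)$ of $t-1$. By Stirling's formula it equals $t-1$ with probability $\Omega(1/w)$. Summing over these $t$ gives $\mathbb P(Z\ge w^2)=\Omega(1/w)$.

It follows from Chernoff's bound that $\Omega(w)$ trials succeed, except with probability $n^{-\omega(1)}$. They give disjoint trees with $w^2$ vertices, each inside a large component meeting $P(c)$.

The probability that $\Gamma$ has a vertex of degree above $\log n$ is at most $2n/\lfloor\log n\rfloor!=n^{-\omega(1)}$. If there is no such vertex, each tree contains at least $(w^2-1)/\log n$ rows. Hence
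$$|A(c)|=\Omega(w^3/\log n)$$
with probability $1-n^{-\omega(1)}$.

On this event, $A(c)$ meets $P(c)$ by definition. For $c'\ne c$, the marks in column $c'$ are independent of $A(c)$. So $P(c')$ misses $A(c)$ with conditional probability at most $e^{-\delta|A(c)|}=e^{-\Omega(\log^2n)}$. A union bound over $c'$ completes the proof. ∎

## Appendix B: Proof of the lower bound in Theorem 2.2

As in Section 3.1, we fit two runs with different pivots into one matrix. They can no longer be made disjoint, because a complete row read by one run meets a complete column read by the other.

Section B.1 isolates an *interface* on which the runs may overlap. Section B.2 shows that the values there are almost uniform, so that the runs can be made to agree on them. Section B.3 removes every other overlap, and Section B.4 derives the contradiction.

### B.1 Heavy lines and the interface

Suppose an algorithm has cost less than $n^{6/5}/\ell^2$, where $\ell=\log n$. All asymptotic estimates below are uniform over such algorithms. Put
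$$d=\lfloor n^{1/5}\ell^{-3/2}\rfloor,\quad f=\lceil d\ell^2\rceil,\quad h=\lceil d^2\ell^3\rceil,\quad D=dn/h,\quad k=\lceil\ell\rceil.$$
Then
$$fd=o(h),\qquad dh^2=o(n),\qquad h^2\ell=o(n).\tag{3}$$

Run the algorithm until it finishes or has read $(d-1)n$ distinct entries. If it finishes, read the rest of the pivot row. In either case, go on to read all remaining entries in a fixed order. This gives an ordering $e_1,\dots,e_{n^2}$ in which $e_t$ is determined by the earlier values. Regard
$$R=\{e_1,\dots,e_{dn}\}$$
as a bipartite graph on the lines. Degrees and neighbours refer to this graph.

Let $z_1,\dots,z_h$ be the $h$ rows of largest degree, in decreasing order of degree, with ties broken by index. Define columns $\zeta_1,\dots,\zeta_h$ in the same way. We call these lines *heavy*. All other lines have degree at most $D<n$. In particular, the pivot row is heavy if the algorithm finishes.

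Choose uniformly random lists of distinct columns $u_1,\dots,u_{2h}$ and distinct rows $v_1,\dots,v_{2h}$, independently of each other and of $x$. Among the entries $e_t$ lying in columns $u_1,\dots,u_f$, record the first $h$ distinct non-heavy rows to appear. Call them $z_{h+1},\dots,z_{2h}$. Define $\zeta_{h+1},\dots,\zeta_{2h}$ likewise from the rows $v_1,\dots,v_f$. Then
$$\deg z_j,\ \deg\zeta_j\le2dn/j\qquad(1\le j\le2h).\tag{4}$$

The *interface* is the pair of $2h\times2h$ arrays
$$X_{ij}=x_{z_i,u_j},\qquad Y_{ij}=x_{v_i,\zeta_j}.$$

A *type* now records $e_1,\dots,e_{dn}$, whether the algorithm finished, its pivot if so, and the lists $u,v$. It determines $z$ and $\zeta$. Given $u,v$, whether $x$ produces a specified type depends only on $x|_R$.

**Definition B.1.** A type is *good* if the following conditions hold, together with their counterparts with rows and columns exchanged.

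- **(a)** The algorithm finished.
- **(b)** The lists $z$ and $v$ are disjoint.
- **(c)** No entry $(v_i,u_j)$ lies in $R$.
- **(d)** Every neighbour of $u_1,\dots,u_f$ is in the list $z$, and $\sum_{j\le2h}\deg u_j\le n/100$.
- **(e)** For every non-heavy row $a$,
$$\sum_{f<j\le2h,\ (a,u_j)\in R}\frac{2dn}{j}\le\frac n{100}.$$

We will use the following tail bound twice.

**Lemma B.2.** *Let $\xi_j$ be random variables with values in $\{0,1\}$. Suppose that, for every $t\le k$, any $t$ of them are all equal to 1 with probability at most $\theta^t$. Let $0\le c_j\le b$, and suppose $\theta\sum_jc_j+kb=o(n)$. Then, for large $n$,*
$$\mathbb P\Big(\sum_jc_j\xi_j>n/100\Big)\le n^{-2}.$$

*Proof.* Expand the $k$th moment and sum over one index at a time. New indices contribute a factor of at most $\theta\sum c_j$, and repeated indices contribute at most $kb$. The moment is thus at most $(\theta\sum c_j+kb)^k$. Apply Markov's inequality. ∎

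**Lemma B.3.** *The type is good with probability $1-o(1)$.*

*Proof.* Condition (a) follows from Markov's inequality, since the cost is $o(dn)$.

The list $z$ depends only on $x$ and $u$, so it is independent of $v$. Hence (b) fails with probability at most $4h^2/n$. The expected number of entries violating (c) is $dn(2h/n)^2$. Both quantities are $o(1)$ by (3).

The expected total degree of $u_1,\dots,u_f$ is $fd=o(h)$. When this total is at most $h$, all their neighbours have been included in $z$. The expected total degree of the whole list $u$ is $2hd=o(n)$. This proves (d).

For (e), condition on $x$ and apply Lemma B.2 with $\theta=D/n$, $c_j=2dn/j$ and $b=2dn/f$. Here $\theta\sum c_j=O(dD\ell)=O(n/\ell^2)$ and $kb=O(n/\ell)$. Take a union bound over the rows.

The counterparts follow in the same way. ∎

### B.2 The interface is almost uniform

The algorithm chooses its heavy lines using the values it sees, so the entries in those lines can be biased. However, the choice can be described by $O(h\log n)$ bits, and a sparse random sample sees little of the resulting bias. The next lemma is an adaptive form of a standard entropy argument, used for example in [12].

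Let $x$ be uniform, and let $W$ be a jointly distributed random variable taking at most $n^{6h}$ values. Reveal the entries of $x$ in an order which may depend on $W$ and on earlier values. Let $U$ be a random set of entries. Suppose that, conditionally on $W$, the set $U$ is independent of $x$ and contains each entry with probability at most $\varepsilon$.

In the *modified experiment*, we first sample $(W,U)$ from its true law. We then generate the entries using the same ordering rule. An entry in $U$ gets a fresh uniform value. Any other entry is drawn from its true conditional law given $W$ and the earlier values, or uniformly if that law is undefined.

**Lemma B.4.** *The laws of $(W,U,x)$ in the true and modified experiments have total variation distance at most $\sqrt{3\varepsilon h\ell}$.*

*Proof.* Consider the true law of the $t$th value given $W$ and the earlier values. Let $\kappa_t\ge0$ be its relative entropy with respect to the uniform law. By the chain rule, $\sum_t\mathbb E\kappa_t$ is the mutual information of $x$ and $W$, which is at most $6h\ell$.

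The chain rule also shows that the relative entropy of the true experiment with respect to the modified one is
$$\sum_t\mathbb E\big[\kappa_t\,\mathbf 1\{\text{the $t$th entry lies in }U\}\big]\le\varepsilon\sum_t\mathbb E\kappa_t\le6\varepsilon h\ell.$$
Pinsker's inequality gives the result. ∎

**Proposition B.5.** *The law of $(X,Y)$ is within $o(1)$ of the uniform law on $[0,1]^{8h^2}$ in total variation.*

*Proof.* Call a position of the interface *inner* if it is $X_{ij}$ with $j\le f$, or $Y_{ij}$ with $i\le f$. Call the other positions *outer*.

*Inner positions.* Apply Lemma B.4 with $W$ the two lists of heavy lines, and with the order $e_t$. Let $U$ be the union of the lines $u_1,\dots,u_f,v_1,\dots,v_f$. We may take $\varepsilon=2f/n$. In both experiments, define the second halves of $z$ and $\zeta$ from $W$, these lines and the order $e_t$, by the rule in Section B.1.

These lists are formed in order of first appearance. Before an entry of $U$ is revealed, we therefore know which inner positions it will fill. It can fill two only if (b) or its counterpart fails. In that case, let it fill the position in $X$, and give the position in $Y$ an independent uniform value. This convention changes the true interface with probability $o(1)$.

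In the modified experiment, each inner position is now filled exactly once, by a fresh uniform value drawn after the position has been selected. The inner values are thus independent and uniform. By Lemma B.4 and (3), their true law is within $o(1)$ of uniform.

*Outer positions.* Apply Lemma B.4 again, with
$$W=(z,\ \zeta,\ u_1,\dots,u_f,\ v_1,\dots,v_f).$$
This determines the entries in inner positions. Reveal those entries first, and then the others in a fixed order. Let $U$ be the union of the lines $u_j,v_j$ with $j>f$. Given $W$, these lines are independent of $x$, and we may take $\varepsilon=4h/(n-f)$.

Condition (b) and its counterpart depend only on $(W,U)$, so they hold with probability $1-o(1)$ in both experiments. When they hold, no inner entry lies in $U$, and the outer entries are distinct and all lie in $U$. In the modified experiment the inner values then have their true conditional law, while the outer values are uniform and independent of them.

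By Lemma B.4 and (3), replacing the outer values by independent uniform values changes the law of the interface by $o(1)$. Together with the first step, this proves the proposition. ∎

### B.3 Packing two runs

We use primes for the data of a second type.

**Proposition B.6.** *For large $n$ and any two good types, there is $g=(\sigma,\rho)\in S_n\times S_n$ with*
$$\sigma(v_i')=z_i,\quad\sigma(z_i')=v_i,\quad\rho(u_i')=\zeta_i,\quad\rho(\zeta_i')=u_i\qquad(1\le i\le2h),\tag{5}$$
*such that every entry of $R\cap gR'$ has the form $(z_i,u_j)$ or $(v_i,\zeta_j)$.*

*Proof.* By (b), the assignments in (5) are consistent. Call the lines occurring there *pinned*. Each type has $m=n-4h$ remaining rows and $m$ remaining columns, which we call *free*. By (c), any overlap at a pinned row and a pinned column has one of the two permitted forms.

*Matching the free rows.* Call a pair of free rows $(a,a')$ *forbidden* if some pinned column $c'$ has $(a',c')\in R'$ and $(a,\rho c')\in R$. For fixed $a'$, the number of forbidden partners is at most the sum of $\deg(\rho c')$ over the pinned neighbours $c'$ of $a'$.

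By (d), none of these neighbours is $u_j'$ with $j\le f$. The other columns $u_j'$ contribute at most $n/100$, by (4) and (e). The columns $\zeta_j'$ contribute at most $\sum_j\deg u_j\le n/100$. So $a'$ has at most $n/50$ forbidden partners. By symmetry, so does each $a$.

A bipartite graph with two parts of size $m$ and minimum degree at least $m/2$ has a perfect matching, by Hall's theorem. Extend $\sigma$ by a uniformly random perfect matching which avoids the forbidden pairs.

Condition on at most $k$ pairs of this matching. We claim that any further pair $(a,a')$ occurs with probability at most $2/n$. Indeed, a matching containing it has at least
$$m-k-1-n/25\ge n/2$$
other unconditioned pairs $(b,b')$ for which neither $(a,b')$ nor $(b,a')$ is forbidden. Exchanging partners produces another permitted matching, from which both the original matching and the choice of $(b,b')$ can be recovered. This proves the claim.

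*Matching the free columns.* Call a pair of free columns $(c,c')$ *forbidden* if some row $a'$ has $(a',c')\in R'$ and $(\sigma a',c)\in R$. Fix $c'$. As above, pinned rows forbid at most $n/50$ partners. Free rows forbid at most
$$\sum_{a\text{ free}}\deg(a)\,\mathbf 1\{(\sigma^{-1}a,c')\in R'\}.\tag{6}$$

The column $c'$ has degree at most $D$. By the claim, Lemma B.2 applies to (6) with $\theta=2D/n$ and $b=D$, since
$$\theta\cdot dn+kD=(2d+k)D=o(n).$$
Thus (6) exceeds $n/100$ with probability at most $n^{-2}$. The same holds for each free column $c$ of the first type.

We can therefore fix $\sigma$ so that every free column of either type has at most $3n/100$ forbidden partners. Hall's theorem extends $\rho$ by a matching which avoids them. No entry of $R\cap gR'$ now lies in a free row or a free column. ∎

### B.4 Completing the proof

For a good type $t$, let $S_t$ be the set of inputs which produce it when its lists $u,v$ are used. By (b), the entries forming its interface are distinct. Let $p_t(X,Y)$ be the probability that $x\in S_t$ when those entries are set to $(X,Y)$ and all others are independent and uniform. Put
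$$B=\bigcup_{t\text{ good}}\{(X,Y):p_t(X,Y)>0\}.$$

By Lemma B.3 and Fubini's theorem, the interface of a random run lies in $B$ with probability $1-o(1)$. By Proposition B.5, the set $B$ has Lebesgue measure $1-o(1)$. It therefore meets its image under $(X,Y)\mapsto(Y,X)$ in a set of positive measure. There are finitely many types, so some good types $t,t'$ satisfy
$$\int p_t(X,Y)\,p_{t'}(Y,X)\,dX\,dY>0.\tag{7}$$

Take $g$ from Proposition B.6, let $x$ be uniform, and put $x'=g^{-1}\cdot x$. If $x$ has values $(X,Y)$ on the interface of $t$, then by (5) the matrix $x'$ has values $(Y,X)$ on the interface of $t'$.

The events $x\in S_t$ and $x'\in S_{t'}$ depend on $x|_R$ and $x|_{gR'}$ respectively. These sets of entries overlap only in the interface, so the events are independent given $(X,Y)$. The probability that both occur is therefore the integral in (7), which is positive.

When both occur, $\lambda(x)$ lies in one of the rows $z_i$, while $g(\lambda(x'))$ lies in one of the rows $\sigma(z_j')=v_j$. These rows are different by (b). So (2) fails on a set of positive measure. This contradiction proves the lower bound in Theorem 2.2. ∎
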